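\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Go}{\mathrm{Go}}
\newcommand{\Align}{\mathrm{Align}}
\newcommand{\Build}{\mathrm{Build}}
\newcommand{\Meet}{\mathrm{Meet}}

\title{Hill-Climbing by Dead Reckoning:\\ The Probe Complexity of Modal Clustering in Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of a random geometric graph has to be read in order to decide whether two given nodes lie in the same basin of attraction of the latent density. With $n$ nodes in dimension $d\ge2$ and connectivity radius $\eps=n^{-\alpha}$, $0<\alpha<1/d$, the number of adjacency lists needed is $\eps^{-1}+(n\eps^{d+2})^{-d/(d+4)}$, up to a factor $n^\delta$ for any $\delta>0$. Up to dimension four, this is just the order of the number of hops across a cluster. The upper bound holds for every smooth, compactly supported Morse density. It is achieved by a hill-climbing method that keeps its bearings without coordinates, by surveying a sparse self-similar framework inside the graph. The lower bound holds for all adaptive algorithms and every symmetric bimodal density.
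\end{abstract}

\section{Introduction}\label{sec:intro}

A graph algorithm is called local when it answers a question about a few nodes after reading a small part of the graph. For clusters defined by cuts, such algorithms have a well-developed theory. Those of \cite{ST,ACL} find a set of low conductance around a seed at a cost comparable to its volume. When the clusters are expanders, one can tell whether two of the $n$ nodes belong together in roughly $\sqrt n$ steps, by counting collisions of random walks \cite{GR,GKLMS,KKW}.

We are concerned with another notion of cluster, due to Fukunaga and Hostetler \cite{FH}, in which a population is divided into the basins of attraction of the modes of its density. Arias-Castro, Coda and Qiao \cite{ACQ} asked whether this partition can be recovered when the sample is hidden, and all that is known is which pairs of points lie within distance $\eps$. They showed that it can, with an algorithm called Graph Max Shift, in which a node repeatedly jumps to its best-connected neighbor. Much of the appeal of that algorithm is that it is local, and that it avoids embedding the graph, which these authors suggest is the harder problem.

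Their analysis requires the slope of the density to be visible between neighbors, meaning that $n\eps^{d+2}\gg\log n$ in dimension $d$. In a sparser graph, differences of degree between neighbors are mostly noise. Degrees then have to be compared far apart, at known distances and in known directions. The graph provides no directions, and the usual ways of reconstructing them read all of it \cite{ACPV,DMM,DDHM,HJM}. This leads to the following question.
\begin{quote}
\textit{How many nodes of a random geometric graph must be inspected to tell whether two given nodes belong to the same basin of attraction?}
\end{quote}

We find the exact exponent, in every dimension $d\ge2$ and for every radius $\eps=n^{-\alpha}$ with $\alpha$ below the connectivity exponent $1/d$. Up to an arbitrarily small power of $n$, the answer is
\begin{equation}\label{Q}
Q:=\max\Big\{\eps^{-1},\ (n\eps^{d+2})^{-d/(d+4)}\Big\}.
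\end{equation}
The first term is the number of hops it takes to cross a cluster. It is the larger one whenever $d\le4$, so that in those dimensions neither the noise in the degrees nor the lack of coordinates costs any power of $n$. The second term takes over when $d\ge5$ and $\alpha>d/(d^2+d-4)$. As $\alpha\to1/d$, the exponent of $n$ in $Q$ tends to $\max\{1/d,\,2/(d+4)\}$, which is below $1/2$ for all $d\ge3$.

The same budget suffices to connect two nodes of a cluster by a path and to estimate their latent distance. For finding a path, it is optimal for each individual density. The main ingredient of the upper bound is a way of traveling in a straight line through a graph that has no coordinates, while inspecting very few nodes.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:method} describes the method, relates it to earlier algorithms, and states the results. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:proofs} contains the proofs.

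\section{Preliminaries}\label{sec:prelim}

We call a density $f$ on $\R^d$ \emph{regular} if it is infinitely differentiable, has compact support, and has a nonsingular Hessian at each critical point in $\{f>0\}$. A mode is a local maximum in $\{f>0\}$. Its basin is the open set of points from which the flow $\dot y=\nabla f(y)$ converges to it. The basins of the modes cover $\{f>0\}$ up to a null set; see \cite[Lem 2.2]{AQ}.

Let $y_1,\dots,y_n$ be iid from $f$. The graph has nodes $1,\dots,n$, with an edge between $i$ and $j$ when $\|y_i-y_j\|\le\eps$. Two nodes are in the same \emph{cluster} when their positions are in the same basin. Following \cite{ACQ}, a partition of the nodes is \emph{consistent} if the fraction of pairs on which it disagrees with the clusters tends to zero in probability.

An algorithm accesses the graph through \emph{probes}. A probe names a node and returns the labels of its neighbors. The algorithm may be randomized and adaptive, and it may probe any node, whether or not it has encountered that node before. It knows $n$, $d$ and $\eps$, and its cost is the number of probes. The two nodes in question are taken to be $1$ and $2$. By exchangeability, they stand for any pair chosen without looking at the graph.

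\section{Survey Shift}\label{sec:method}

We call our method Survey Shift. We describe it informally here, and precisely in Section~\ref{sec:proofs}. Write $L=1/\eps$ and $\Delta=n\eps^d$, and measure lengths in units of $\eps$. A cluster then has diameter of order $L$, and degrees are of order $\Delta$.

\subsection{Description}

Starting at each of the two nodes, the method repeats the following step. It travels a long way in $d$ orthogonal directions, averages degrees near a few points along the way, forms a gradient by finite differences, and moves uphill. When both climbs are over, it sends out random walks from the two terminal nodes. It declares the nodes to be in the same cluster if the walks meet.

The difficulty is in traveling. Common neighbors give the distance between two adjacent nodes within about $\Delta^{-1/2}$, so a coordinate system can be carried along a chain of small simplices. But angular errors accumulate, and a long chain loses its heading. The remedy is that the \emph{length} of a nearly straight chain is insensitive, to first order, to these angular errors. A chain can therefore serve as a single accurate bar. Such bars make larger simplices, these make a longer chain, and so on. The result is a self-similar truss, in which a bar of length $r$ made of $W$ parallel strands costs about $rW$ probes and is measured within about $\sqrt{r/W\Delta}$.

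To complete a simplex, a new bar has to arrive at a node that was placed earlier, and whose position is known only up to some error $R$. We close the gap by random walks from both sides, at a cost of about $R^2+R^{d/2}$. At the largest scale, a budget of $q=LW$ probes gives $R\approx L/\sqrt{q\Delta}$. Asking that $W\ge1$ and $R^{d/2}\le q$ gives $q\ge Q$.

\subsection{Connections to other algorithms}

\subsubsection{Connection to Graph Max Shift}

Graph Max Shift \cite{ACQ} needs the degree of every neighbor of every node on its path, which amounts to order $n\eps^{d-1}$ probes. For twice continuously differentiable densities, it is shown there to be weakly consistent when $\alpha<1/(d+2)$, and consistent after merging when $\alpha<1/\max\{d+4,2d\}$. Its authors also propose a multi-hop variant, which searches a ball of some radius $r>\eps$ at each step. If $r$ is large enough that $nr^{d+2}\ge1$, that variant probes at least order $n^{3/(d+2)}$ nodes. Survey Shift can be seen as a multi-hop variant that reaches a few chosen points of the ball without exploring the rest. Once that is possible, the climb is a Kiefer--Wolfowitz scheme \cite{KW} with high-order differences, as in \cite{Fab}.

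\subsubsection{Connection to embedding and surveying}

Estimating short distances from common neighbors, and positions by trilateration, are known techniques for geometric graphs \cite{DMM,DDHM}. The sensitivity of a framework to noisy lengths is studied in \cite{JM}. These works reconstruct the entire configuration. Correcting dead reckoning by closing loops is standard in robot mapping \cite{LM}, and trusses whose bars are themselves trusses have been studied in mechanics as a way of saving material \cite{FM}. We remove bias by estimating Taylor polynomials from independent copies of the data, a classical device \cite{Nem}.

\subsubsection{Connection to collision methods}

Collisions of random walks are the basic tool of \cite{GR,GKLMS,KKW}, where the walks spread over a whole cluster. Spreading in that way here would take order $\eps^{-2}+\eps^{-d/2}$ steps, and the walks would not respect the boundaries of the basins. We use collisions only within small balls. Dimension four is critical for intersections of random walks \cite{Law}, and it appears in \eqref{Q} for a similar reason: a single strand of length $r$ has an error of order $\sqrt r$.

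\subsection{Probe complexity}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\eps=n^{-\alpha}$ with $0<\alpha<1/d$, and let $Q$ be as in \eqref{Q}.
\begin{enumerate}
\item[(i)] \emph{Upper bound.} For every $\delta>0$ there is an algorithm making at most $n^\delta Q$ probes which, for every regular density $f$, decides correctly with probability tending to one whether nodes $1$ and $2$ are in the same cluster. The algorithm does not depend on $f$.
\item[(ii)] \emph{Lower bound.} Let $f$ be regular with exactly two modes, exchanged by an isometric involution that preserves $f$. Any algorithm making $o(Q)$ probes, even one that knows $f$, decides correctly with probability $1/2+o(1)$.
\end{enumerate}
\end{theorem}

The idea behind (ii) is that $q$ probes reveal about $q\Delta$ points, which locate an explorer in the landscape only within $L/\sqrt{q\Delta}$ hops. Two explorers that agree to meet at a mode must therefore still search a ball of that radius.

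\begin{corollary}\label{cor:partition}
In the setting of Theorem~\ref{thm:main}(i), there is a consistent partition of the graph in which the label of any one node is computed with at most $n^\delta Q$ probes and no preprocessing.
\end{corollary}

No symmetry is needed in the lower bound if the algorithm has to connect the two nodes, as a hill-climbing method does when it leads them to a common terminal node.

\begin{theorem}\label{thm:path}
Let $d,\eps,Q$ be as in Theorem~\ref{thm:main}, and let $f$ be any regular density.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is an algorithm, not depending on $f$ and making at most $n^\delta Q$ probes, for which the following holds with probability tending to one. If nodes $1$ and $2$ are in the same cluster, it finds a path between them and estimates $\|y_1-y_2\|$ within $n^\delta\sqrt\eps$.
\item[(ii)] For any algorithm making $o(Q)$ probes, the probability that the edges it has seen contain a path between $1$ and $2$ tends to zero.
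\end{enumerate}
\end{theorem}

Thus, as far as the exponent of the number of probes goes, estimating distances within a cluster is no harder than the worst case of the partitioning problem.

\section{Discussion}\label{sec:discussion}

\subsection{Smoothness and symmetry}

Derivatives beyond the second are used only to bring the terminal node very close to the mode. If $f$ is merely twice continuously differentiable, as in \cite{ACQ}, our proof shows that the same climb ends within $n^{-c}$ of the correct mode for some $c>0$. When the modes have distinct heights, comparing the two final density estimates then settles the question within the same budget. For a particular asymmetric density, we claim no lower bound on deciding membership, only on finding a path.

\subsection{Sparser graphs and other costs}

A probe returns about $\Delta$ labels, so the number of edges read is about $\Delta$ times the number of probes. The two counts have nearly the same exponent when $\alpha$ is close to $1/d$. Our proof needs $\Delta$ to grow as some positive power of $n$. We leave open the case of logarithmic or bounded degree, and whether $n^\delta$ can be replaced by a power of $\log n$. The constants are large, and the method is not meant for practical use as it stands.

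\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\subsubsection{Parameters}

Write $Q=\max\{L,(L^2/\Delta)^{d/(d+4)}\}=L^{1+\omega}$, so that $0\le\omega\le\max\{0,\frac{d-4}{d+4}\}$, and let $\nu=\max\{2,d/2\}$. Then
\begin{equation}\label{budget}
\Delta^{-1/2}r^{(1-\omega)/2}\le r^{(1+\omega)/\nu}\quad\text{for }1\le r\le L,
\qquad\text{and}\qquad Q^{1/\nu}\le L^{1/2}.
\end{equation}
This is clear for $d\le4$. For $d>4$, the first inequality holds at $r=1$, and at $r=L$ it reads $Q\ge(L^2/\Delta)^{d/(d+4)}$. It holds in between because both sides are multiples of powers of $r$. The second follows from the bound on $\omega$.

Fix $\tau>0$ small enough that $\ell:=\lceil n^\tau\rceil$ satisfies $\ell^{100d}\le\min\{L,\Delta\}$ for large $n$. The letter $A$ denotes exponents that depend \emph{only on $d$} and may change from line to line. We will use at most $\ell^AQ$ probes, so that the upper bounds follow by taking $\tau$ small. By contrast, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on any fixed quantity, including $\tau$ and $f$. They are eventually smaller than $\ell$, and they may grow in an induction with boundedly many steps.

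Let $m=\lceil1/\tau\rceil$, so that $\ell^m\ge n$. Let $K\le m$ be the largest integer with $\ell^{K+1}\le L$. For $0\le k\le K$, set
\[
\gamma=\ell^{-25},\qquad r_k=\ell^k,\qquad
\sigma_k=\Delta^{-1/2}r_k^{(1-\omega)/2}+r_k/L,\qquad \eta_k=\gamma+\ell\sigma_k .
\]
The number $\eta_k$ will be our accuracy at scale $r_k$. It increases with $k$, and by \eqref{budget} and the choice of $\tau$,
\begin{equation}\label{eta}
\eta_k\le2\gamma r_k,\qquad \ell^6\eta_k^2\lesssim r_k,\qquad \eta_k\lesssim \ell\,r_k^{(1+\omega)/\nu}.
\end{equation}
We work with the rescaled positions $x_i=y_i/\eps$. For a random variable $X$, we write $\|X\|_\beta=(\E|X|^\beta)^{1/\beta}$, where $\beta\ge2$ is arbitrary but fixed.

\subsubsection{Skeleton and witnesses}

The first $\lceil L^d\ell^{25d+1}\rceil=o(n)$ nodes form the \emph{skeleton}. Only they are probed. In the proof of the upper bounds, the words node, path and hop refer to the graph induced on the skeleton.

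The remaining points serve as \emph{witnesses}. We need a bounded number $B$ of batches of them. Draw $B$ independent Poisson numbers with mean $n'=n/(2B)$, and reserve disjoint sets of labels of these sizes. This is possible with probability tending to one. We may therefore treat the batches as independent Poisson processes with intensity $n'f$, independent of the skeleton. One batch is the \emph{base batch}, and the others are assigned in Section~\ref{sec:survey}.

We use the following convention. A statement made \emph{for all nodes} means that, for each fixed $s>0$, with probability tending to one, it holds for all nodes whose positions lie in $\{f\ge s\}$. No procedure depends on $s$. A procedure started in $\{f\ge s\}$ will only involve points at rescaled distance $o(L)$, and these lie in $\{f\ge s/2\}$, where earlier statements apply. Every procedure is aborted if it receives an inadmissible input or exceeds $\ell$ times its stated budget.

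By Chernoff's bound, with probability tending to one, every point of $\{f\ge s\}$ is within rescaled distance $\gamma/2$ of a node, and the unit ball around it contains $\asymp\ell^{25d+1}$ nodes. The upper bound on this count holds for all unit balls.

\subsubsection{Short distances and density values}

Let $v_d$ be the volume of the unit ball, and $\phi(r)$ the fraction of it covered by a second unit ball at distance $r$. On $[0,1]$, $\phi$ is smooth and $\phi'<0$. For adjacent nodes $a,b$ and a given batch, let $\hat\phi_{ab}$ be the fraction of the witnesses adjacent to $a$ that are also adjacent to $b$, or $0$ if there are none. Their number is Poisson with mean $\asymp\Delta$, and given that number, $\hat\phi_{ab}$ is a binomial proportion. Since $f$ varies by a factor $1+O(1/L)$ over the ball, we have, conditionally on the skeleton,
\begin{equation}\label{overlap}
\E\hat\phi_{ab}=\phi(\|x_a-x_b\|)+O(1/L),\qquad \|\hat\phi_{ab}-\E\hat\phi_{ab}\|_\beta\lesssim\Delta^{-1/2}.
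\end{equation}

We will use the stability of \emph{trilateration}. Suppose that $d+1$ points form a simplex whose diameter and width are both of order $r$, and that further points lie within $O(r)$ of it. If all distances involving a vertex of the simplex are known within $\eta=o(r)$, then the configuration is determined within $O(\eta)$, up to an isometry. Indeed, the distances give the Gram matrix of the simplex, and each further point solves a well-conditioned linear system.

\begin{lemma}\label{lem:chart}
For all nodes $a$, using the base batch and $\ell^A$ probes, one can assign coordinates $\hat x_i$ to the nodes $i$ within $4$ hops of $a$ so that $\|\Phi^0_a(\hat x_i)-x_i\|\lesssim\gamma/\ell$, for some isometry $\Phi^0_a$ with $\Phi_a^0(0)=x_a$.
\end{lemma}

\begin{proof}
By \eqref{overlap}, Markov's inequality with $\beta$ large, and a union bound, inverting $\phi$ gives the lengths of all edges within $\gamma/\ell$. Probe the nodes within $10$ hops of $a$. Choose any configuration of them in $\R^d$ that matches the estimated edge lengths within $\gamma/\ell$ and has $\hat x_a=0$. A translate of the true configuration qualifies.

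Cover the ball $B(x_a,5)$ by a grid of mesh $1/(10\sqrt d)$, and pick a node within $\gamma$ of each grid point. The nodes picked for two neighboring cells are all adjacent. Trilaterating cell by cell, a bounded number of times, shows that the chosen configuration is correct within $O(\gamma/\ell)$ on these nodes, up to one isometry. One more trilateration handles any node within $4$ hops of $a$.
\end{proof}

\begin{lemma}\label{lem:density}
For all nodes $a$, using $\ell^AQ$ probes, one can compute $\hat f(a)$ with $|\hat f(a)-f(y_a)|\le\ell\,Q^{1/\nu}/L$.
\end{lemma}

\begin{proof}
Let $\rho=\lceil Q^{1/d}\rceil$. There are $\asymp\ell^{25d+1}\rho^d$ nodes within $\rho$ hops of $a$. Average their numbers of neighbors in the base batch, and divide by $n'v_d\eps^d$. Given the skeleton, the mean is $f(y_a)+O(\rho/L)$, and each witness contributes at most $O(1/(\Delta\rho^d))$. By Bernstein's inequality, the deviations are $O(\sqrt{\log n/(\Delta Q)})$ for all $a$. Now use $\rho\lesssim Q^{1/\nu}$, and \eqref{budget} at $r=L$, which says that $(\Delta Q)^{-1/2}\le Q^{1/\nu}/L$.
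\end{proof}

\subsection{Results about random walks}

\begin{lemma}\label{lem:meet}
For $1\le R\le L/\ell$, there is a randomized procedure $\Meet_R(a,b)$, using only the skeleton and at most $\ell^AR^\nu$ probes, such that for all nodes $a,b$ the following holds. If $\|x_a-x_b\|\le R$, it returns a path from $a$ to $b$ with $O(R^2)$ hops. Any path that it returns stays within distance $O(R\log n)$ of $x_a$.
\end{lemma}

\begin{proof}
We first pass to a graph of bounded degree. Give the nodes independent uniform priorities, and let $\mathcal N$ be the maximal independent set built greedily in order of priority. As in \cite{NO}, whether a node is in $\mathcal N$ is determined by the paths of monotone priority that start from it. Degrees are at most $D=\ell^{25d+2}$, so the probability that some monotone path has $t=6D$ nodes is at most $nD^t/t!\to0$. Membership can thus be decided by probing a ball of $6D$ hops, which has at most $\ell^A$ nodes.

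Join two nodes of $\mathcal N$ if they are within $4$ hops. Near $x_a$, the points of $\mathcal N$ are $1$-separated and $1.1$-dense, pairs at distance at most $3$ are joined, and joined pairs are at distance at most $4$. For the analysis, keep the part within $2R\log n$ of $x_a$. Extend it to a $1.1$-dense subset of $\R^d$ by successively adding points farther than $1.1$ from all earlier ones, and join each added point to all points within distance $3$. This changes nothing within $R\log n$ of $x_a$.

The extended graph has bounded degree and is roughly isometric to $\mathbb Z^d$, with constants depending only on $d$. It therefore has $d$-dimensional volume growth and satisfies the Poincar\'e inequality \cite{CSC}. By Delmotte's theorem \cite[Th 1.7]{Del}, its lazy simple random walk satisfies, for points $x,x'$ at graph distance $g$ and all $t\ge\max\{1,g\}$,
\begin{equation}\label{heat}
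c\,t^{-d/2}e^{-Cg^2/t}\le p_t(x,x')\le C\,t^{-d/2}e^{-cg^2/t},
\end{equation}
with $c,C>0$ depending only on $d$.

Let $T=\lceil C'R^2\rceil$ for a large $C'=C'(d)$, and $M=\lceil R^{(d-4)/2}\rceil$. Run $M$ independent walks of length $2T$ from a node of $\mathcal N$ equal or adjacent to $a$, and likewise for $b$. If two walks from opposite sides share a node, return the resulting path. Repeat the experiment $\ell$ times. The cost is at most $\ell^AR^\nu$. By \eqref{heat}, the probability that any walk moves farther than $\frac12R\log n$ is at most $n^Ce^{-c\log^2n}$. The same applies around $x_b$, which gives the last claim.

Suppose that $\|x_a-x_b\|\le R$. In one experiment, let $Z$ count the coincidences $X_t=Y_u$, over walks $X$ from the first side, walks $Y$ from the second, and times $t,u\in[T,2T]$. By reversibility and \eqref{heat}, each has probability $\asymp R^{-d}$. Hence
\[
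\E Z\asymp M^2R^{4-d}\ge\max\{1,R^{4-d}\}.
\]
Two coincidences that do not involve the same pair of walks have joint probability $O(R^{-2d})$, as is seen by conditioning on the shared walk, if there is one. Such pairs contribute $O((\E Z)^2)$ to $\E Z^2$. For a single pair of walks, the Markov property, reversibility and \eqref{heat} give, whatever the order of the times,
\[
\P(X_t=Y_u,\ X_{t'}=Y_{u'})\lesssim R^{-d}\sup_xp_{|t-t'|+|u-u'|}(x,x)\lesssim R^{-d}(1+|t-t'|+|u-u'|)^{-d/2}.
\]
The sum of the last factor over $t',u'$ is $O(\max\{1,R^{4-d}\}\log n)$. Thus $\E Z^2\lesssim(\E Z)^2\log n$, and $\P(Z>0)\gtrsim1/\log n$. All $\ell$ experiments fail with probability at most $e^{-c\ell/\log n}$. A union bound over $a,b$ finishes the proof.
\end{proof}

The priorities are drawn once, and the walks once for each $(a,b,R)$. Repeated calls therefore return the same output.

\subsection{Results about trusses}

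Let $H=\lceil\ell^{\omega/(d-1)}\rceil$. For an integer $N$ with $\ell/3\le N\le23d\ell$, let
\[
\Lambda_N=\{0,\dots,N\}\times\{-H,\dots,H\}^{d-1},\qquad p^*=N\e_1 .
\]
A \emph{bar} is a pair of sites of $\Lambda_N$ at sup-norm distance $1$. The numbers of sites and of bars are of order $\ell^{1+\omega}\le\ell^2$. For $u:\Lambda_N\to\R^d$, define the vector $Su$, indexed by the bars, by
\[
(Su)_{pp'}=2(u_p-u_{p'})^\top(p-p').
\]
Norms of $u$ and $Su$ are Euclidean. A \emph{rigid field} is a map $p\mapsto c+Wp$ with $W$ skew-symmetric.

\begin{lemma}\label{lem:rigid}
The kernel of $S$ consists of the rigid fields, and $\|u\|\lesssim\ell^3\|Su\|$ for $u$ orthogonal to it. Moreover, for every $u$,
\begin{equation}\label{korn}
|\e_1^\top(u_{p^*}-u_0)|\lesssim\ell^{(1-\omega)/2}\|Su\|.
\end{equation}
\end{lemma}

\begin{proof}
In a unit cube, every pair of vertices is a bar, so the entries of $Su$ for that cube vanish exactly when $u$ is rigid on it. By finite dimensionality, $u$ is within $O(\|Su\|)$ of a rigid field on each cube. A rigid field that vanishes on a hyperplane is zero. Hence the fields of two cubes sharing a facet differ by $O((1+r)\|Su\|)$ at distance $r$ from that facet. Summing along chains of cubes, on any box of cubes of diameter $D$, the map $u$ is uniformly within $O(D^2\|Su\|)$ of a single rigid field. Taking the whole of $\Lambda_N$ gives the first two claims.

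Let $\bar u_0$ and $\bar u_N$ be the averages of $u$ over the two end faces. A rigid field averages over a face to its value at the center. Applying the previous paragraph to the two end layers of cubes therefore gives
\[
\|\bar u_0-u_0\|+\|\bar u_N-u_{p^*}\|\lesssim H^2\|Su\|.
\]
Here $H^2\lesssim\ell^{(1-\omega)/2}$, because $\omega\le(d-1)/(d+3)$. Next, telescope along each of the $w=(2H+1)^{d-1}\asymp\ell^\omega$ lines parallel to $\e_1$. This expresses $\e_1^\top(\bar u_N-\bar u_0)$ as $1/(2w)$ times a sum of $Nw$ distinct entries of $Su$. By the Cauchy--Schwarz inequality, its absolute value is at most $\sqrt{N/w}\,\|Su\|$.
\end{proof}

We define a \emph{truss} from a node $a$ to a node $b$ recursively.
\begin{itemize}
\item A truss of level $0$ is the pair $(a,b)$, with a number $t\in[1/(4d),1/2]$ such that $\big|\|x_a-x_b\|-t\big|\le\ell^{-21}$.
\item A truss of level $k+1$ consists of an integer $N$ as above, a spacing $t\in[r_k/(3d),r_k/(2d)]$, nodes $(v_p)_{p\in\Lambda_N}$ with $v_0=a$ and $v_{p^*}=b$, and a truss of level $k$ between $v_p$ and $v_{p'}$ for each bar $pp'$. We require that, for some isometry $\Psi$,
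\begin{equation}\label{truss}
\|x_{v_p}-\Psi(tp)\|\le\ell^{-22}r_k\quad\text{for all }p\in\Lambda_N.
\end{equation}
\end{itemize}
A truss of level $k$ has diameter $O(r_k)$, and its endpoints are at distance $\asymp r_k$.

\begin{lemma}\label{lem:measure}
Condition on the skeleton, and fix a truss of level $k\le K$ from $a$ to $b$, located in $\{f\ge s\}$. From the adjacencies between its nodes and a bounded number of batches, one can compute an estimate $X$ with
\begin{equation}\label{moments}
\big|\E X-\|x_a-x_b\|^2\big|\lesssim r_k^2/L,\qquad \|X-\E X\|_\beta\lesssim r_k^2\rho_k,
\quad\text{where }\rho_k:=\Delta^{-1/2}r_k^{-(1+\omega)/2}.
\end{equation}
In particular, $\sqrt{\max\{X,0\}}$ is within $\eta_k$ of $\|x_a-x_b\|$, except with a probability smaller than any fixed power of $1/n$, uniformly over trusses.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{moments} and Markov's inequality, since $r_k(\rho_k+1/L)=\sigma_k\le\eta_k/\ell$. We prove \eqref{moments} by induction.

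\emph{Level $0$.} Let $F=(\phi^{-1})^2$. Take copies $\hat\phi^{(1)},\dots,\hat\phi^{(m)}$ of $\hat\phi_{ab}$ from $m$ different batches, and set
\[
X=\sum_{j=0}^m\frac{F^{(j)}(\phi(t))}{j!}\prod_{i=1}^j\big(\hat\phi^{(i)}-\phi(t)\big).
\]
Then $\E X$ is the Taylor polynomial of $F$ at $\phi(t)$, evaluated at $\E\hat\phi_{ab}$. The remainder is $O(\ell^{-21(m+1)})=O(1/L)$. So \eqref{moments} follows from \eqref{overlap}.

\emph{The length as a function of the bars.} Consider a truss of level $k+1$. Replace $\Psi$ by an isometry minimizing $\sum_p\|x_{v_p}-\Psi(tp)\|^2$, and let $u_p=\Psi^{-1}(x_{v_p})/t-p$. By \eqref{truss}, $\|u\|\lesssim\ell^{-21}$. By first-order optimality, $u$ is orthogonal to the rigid fields. Define
\[
\lambda_{pp'}=\|x_{v_p}-x_{v_{p'}}\|^2/t^2-\|p-p'\|^2 .
\]
Then $\lambda=Su+G(u)$, where $G(u)_{pp'}=(u_p-u_{p'})^\top(u_p-u_{p'})$. In particular $\|\lambda\|\lesssim\ell^{-21}$.

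Let $P$ be the pseudoinverse of $S$. By Lemma~\ref{lem:rigid}, $\|P\|\lesssim\ell^3$ and $u=P\lambda-PG(u)$. For any complex vector $\zeta$ with $\|\zeta\|\le\ell^{-8}$, the map $u\mapsto P\zeta-PG(u)$ is a contraction of the complex ball of radius $\ell^{-4}$. Its fixed point $U(\zeta)$ is holomorphic in $\zeta$, vanishes at $0$ with derivative $P$, and satisfies $U(\lambda)=u$. Let $F(\zeta)$ be the sum of the squares of the coordinates of $N\e_1+U_{p^*}(\zeta)-U_0(\zeta)$. This function depends only on $\Lambda_N$, is $O(\ell^2)$, and satisfies
\[
t^2F(\lambda)=\|x_a-x_b\|^2 .
\]
Expand $F(\zeta)=\sum_jT_j[\zeta,\dots,\zeta]$ with $T_j$ symmetric and $j$-linear. By Cauchy's estimates, $\|T_j\|\lesssim\ell^{2+8j}$ for $j\le m$, and at $\zeta=\lambda$ the terms with $j>m$ sum to $O(\ell^{2-13(m+1)})=O(1/L)$. The linear term is $T_1[\zeta]=2N\e_1^\top((P\zeta)_{p^*}-(P\zeta)_0)$. Since $\|SP\zeta\|\le\|\zeta\|$, inequality \eqref{korn} gives the much better bound
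\begin{equation}\label{T1}
\|T_1\|\lesssim\ell^{2-(1+\omega)/2}.
\end{equation}

\emph{The estimate.} Color the bars with a bounded number of colors, by direction and by position modulo a large constant, so that subtrusses of the same color are more than distance $2$ apart. For each color and each $i\le m$, use a separate set of batches to run the level $k$ estimate on all subtrusses of that color. This gives estimates $\hat\lambda^{(1)},\dots,\hat\lambda^{(m)}$ of $\lambda$. All their entries are independent, because they depend on different Poisson processes or on disjoint regions. They have a common mean $\bar\lambda$. By induction, each entry has bias $O(1/L)$ and centered $\beta$-norm $O(\rho_k)$. Set
\[
X=t^2\sum_{j=0}^mT_j[\hat\lambda^{(1)},\dots,\hat\lambda^{(j)}],
\qquad\text{so that}\qquad
\E X=t^2\sum_{j=0}^mT_j[\bar\lambda,\dots,\bar\lambda].
\]

For the bias, $\|\bar\lambda-\lambda\|\lesssim\ell^{(1+\omega)/2}/L$. By \eqref{T1}, replacing $\lambda$ by $\bar\lambda$ changes the linear term by $O(\ell^2/L)$. It changes the term of degree $j\ge2$ by $O(\ell^{2+8j}\cdot\ell^{-21(j-1)}\cdot\ell/L)=O(1/L)$. As $t\ell\asymp r_{k+1}$, this proves the first bound in \eqref{moments}.

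For the fluctuations, the Marcinkiewicz--Zygmund inequality bounds the centered linear term by $O(\|T_1\|\rho_k)=O(\ell^2\rho_{k+1})$. A centered term of degree $j\ge2$ telescopes into $j$ terms. Each has one argument $\hat\lambda^{(i)}-\bar\lambda$, whose norm is $O(\ell\rho_k)$ in every moment, and $j-1$ arguments whose norms are $O(\ell^{-21})$ in every moment. By H\"older's inequality it contributes $O(\rho_k)$, which is $O(\ell^2\rho_{k+1})$. This proves the second bound. The number of batches has grown by a constant factor.
\end{proof}

\subsection{Results about surveying}\label{sec:survey}

We now show that trusses can be found cheaply. Each node $a$ will have a private coordinate system at each level $k$. This is an isometry $\Phi_a^k$ with $\Phi^k_a(0)=x_a$, which the algorithm does not know. A vector $z$ is a \emph{hint of level $k$} for $(a,b)$ if
\[
\|\Phi_a^k(z)-x_b\|\le\ell^3\eta_k .
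\]

\begin{proposition}\label{prp:survey}
For $0\le k\le K$, there are isometries $\Phi_a^k$ and three procedures, each using $O(\ell^Ar_k^{1+\omega})$ probes, with the following properties for all nodes $a,b$ and all admissible inputs.
\begin{enumerate}
\item[(a)] Given $\|z\|\le r_k$, $\Go_k(a,z)$ returns a node within $O(\ell^2\eta_k)$ of $\Phi^k_a(z)$.
\item[(b)] Given a hint of level $k$ with norm at most $2r_k$, or a path from $a$ to $b$ with at most $r_k$ hops, $\Align_k(a,b)$ returns an isometry $g$ such that $\|\Phi_a^k(g(x))-\Phi_b^k(x)\|\lesssim\eta_k$ for $\|x\|\le r_k$.
\item[(c)] Given a hint $z$ of level $k$ with $r_k/(4d)\le\|z\|\le11r_k$, and $\|z\|\le1/2$ if $k=0$, $\Build_k(a,b,z)$ returns a truss of level $k$ from $a$ to $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
At level $0$ we use Lemma~\ref{lem:chart}. The procedure $\Go_0$ returns the node whose coordinates are closest to $z$. The procedure $\Align_0$ matches the coordinates around $b$ to those around $a$ on the nodes they share. These include all nodes within distance $1/2$ of $x_b$. The procedure $\Build_0$ returns $(a,b)$ with $t=\|z\|$.

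Assume that level $k<K$ has been constructed, and fix $a$.

\emph{Dead reckoning.} Suppose $g_1,\dots,g_M$ are outputs of $\Align_k$ along a sequence of nodes $a=c_0,c_1,\dots,c_M$. Since the maps are affine, the error of each at a point $x$ is $O(\eta_k(1+\|x\|/r_k))$. Replacing them one at a time by the exact changes of coordinates gives
\begin{equation}\label{reckon}
\|\Phi_a^k(g_1\circ\cdots\circ g_M(x))-\Phi^k_{c_M}(x)\|\lesssim M\big(M+\|x\|/r_k\big)\eta_k .
\end{equation}
If $M=O(\ell)$, we say that $c=c_M$ is \emph{registered}, with \emph{pose} $g_c=g_1\circ\cdots\circ g_M$. The error in \eqref{reckon} is then $O(\ell^2\eta_k)$ for $\|x\|=O(r_{k+1})$.

To \emph{walk} to a vector $z$ of norm $O(r_{k+1})$, take $O(\ell)$ waypoints from $0$ to $z$, spaced at most $r_k/2$ apart. If $c$ is the current node and $z'$ the next waypoint, let $c'=\Go_k(c,g_c^{-1}(z'))$. By (a), $g_c^{-1}(z')$ is a hint for $(c,c')$, so we can call $\Align_k(c,c')$ and register $c'$. We get $\|g_{c'}(0)-z'\|\lesssim\ell^2\eta_k=o(r_k)$, so the next call is admissible. The walk ends at a registered node within $O(\ell^2\eta_k)$ of $\Phi_a^k(z)$.

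\emph{The new coordinates, and (a).} Let $a_1,\dots,a_d$ be the ends of the walks to $r_{k+1}\e_1,\dots,r_{k+1}\e_d$. Let $\Phi_a^{k+1}$ have origin $x_a$, and axes obtained by Gram--Schmidt from the vectors $x_{a_i}-x_a$. Then
\begin{equation}\label{frames}
\|\Phi_a^{k+1}(x)-\Phi_a^k(x)\|\lesssim\ell^2\eta_k\quad\text{for }\|x\|=O(r_{k+1}).
\end{equation}
Let $\Go_{k+1}(a,z)$ be the walk to $z$. This gives (a).

\emph{Registering a given node $b$.} If we have a path from a registered node to $b$ with $O(r_{k+1})$ hops, we cut it into $O(\ell)$ pieces of at most $r_k$ hops and apply $\Align_k$ to each. This registers $b$.

If instead we have a hint $z$ of level $k+1$ for $(a,b)$, we walk to $z$. By \eqref{frames}, we reach a registered node $b'$ within $R=1+2\ell^3\eta_{k+1}$ of $x_b$. Then $\Meet_R(b',b)$ gives a path with $O(R^2)$ hops. By \eqref{eta}, $R^2=O(r_{k+1})$, so we can register $b$ as before.

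\emph{Proof of (c).} The procedure first rounds $z$ to the grid $n^{-1}\mathbb Z^d$. This is harmless, as $1/n=o(\gamma)$. It then registers $b$. Put
\[
z'=g_b(0),\qquad N=\lceil2d\|z'\|/r_k\rceil,\qquad t=\|z'\|/N,
\]
and choose an orthogonal matrix $V$ with $tVp^*=z'$. The values of $N$ and $t$ are in the ranges required of a truss.

Take a spanning tree of the nearest-neighbor graph of $\Lambda_N$, rooted at $0$ and of depth $O(\ell)$. Following the tree, with one walking step per site, find a registered node $v_p$ for each waypoint $tVp$, starting with $v_0=a$. At the end, replace $v_{p^*}$ by $b$. Each $x_{v_p}$ is within $O(\ell^2\eta_k)$ of $\Phi_a^k(tVp)$. By \eqref{eta} this is $O(\ell^{-23}r_k)$, which gives \eqref{truss}.

For a bar $pp'$, the vector $g_{v_p}^{-1}(tVp')$ is a hint of level $k$ for $(v_p,v_{p'})$, by \eqref{reckon}. Its norm lies between $r_k/(4d)$ and $r_k/2$. Calling $\Build_k$ on each bar completes the truss.

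\emph{Measuring.} Reserve a new group of batches, used only to measure outputs of $\Build_{k+1}$ by Lemma~\ref{lem:measure}. For a fixed input, the output of $\Build_{k+1}$ depends only on the skeleton, the randomness in $\Meet$, the base batch, and the groups reserved at lower levels. It is therefore independent of the new group. After rounding, there are only $n^{O(1)}$ inputs. By a union bound, with probability tending to one, \emph{every} output that is a truss in $\{f\ge s/2\}$ has the distance between its endpoints measured within $\eta_{k+1}$. On this event, it does not matter that later inputs are chosen adaptively.

\emph{Proof of (b).} Register $b$. Recompute $a_1,\dots,a_d$ from $a$, and $b_1,\dots,b_d$ from $b$. Composing with $g_b$, all these nodes are registered from $a$, and they lie within $3.1r_{k+1}$ of $x_a$. Walk to the $d+1$ vertices of a regular simplex inscribed in the sphere of radius $5r_{k+1}$ about $0$, and call the resulting nodes beacons.

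Let $c$ be a beacon, and let $c'$ be another beacon or one of $a,a_i,b,b_i$. By \eqref{reckon}, and \eqref{frames} applied at $c$, the vector $g_c^{-1}(g_{c'}(0))$ is a hint of level $k+1$ for $(c,c')$. Its norm lies between $r_{k+1}$ and $11r_{k+1}$. Build and measure a truss for each such pair. Trilateration then gives the positions of $a,a_i,b,b_i$ within $O(\eta_{k+1})$, up to a common isometry. Applying Gram--Schmidt to the estimated positions gives $(\Phi_a^{k+1})^{-1}\circ\Phi_b^{k+1}$ within $O(\eta_{k+1})$ on the ball of radius $r_{k+1}$. This is (b). Note that the factor $\ell^2$ lost in dead reckoning affects the hints, but not this error.

\emph{Cost.} Measuring a truss takes no probes beyond those of its nodes. Each procedure of level $k+1$ makes $O(\ell^{1+\omega})$ calls of level $k$ and $O(1)$ calls to $\Meet_R$. By \eqref{eta}, $R^\nu\lesssim\ell^{4\nu}r_{k+1}^{1+\omega}$. The costs $C_k$ thus satisfy
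\[
C_0\le\ell^A,\qquad C_{k+1}\lesssim\ell^{1+\omega}C_k+\ell^Ar_{k+1}^{1+\omega},
\]
with one exponent $A$ for all $k$. Since $K$ is bounded, $C_k\lesssim\ell^Ar_k^{1+\omega}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:path}}

\subsubsection{Proof of the upper bounds}

Let $h=r_K/L$, so that $\ell^{-2}<h\le\ell^{-1}$. Fix weights $c_0,\dots,c_m$ such that $\sum_jc_j\pi(j/m)=\pi'(0)$ for all polynomials $\pi$ of degree at most $m$. From a node $a$, one step of Survey Shift computes
\[
\hat g_i=\frac1h\sum_{j=0}^mc_j\,\hat f\Big(\Go_K\big(a,\tfrac jmr_K\e_i\big)\Big),\qquad i=1,\dots,d,
\]
and moves to the node $\Go_K\big(a,\,r_K\hat g/\sqrt{1+\|\hat g\|^2}\big)$. The method takes $\ell^3$ steps from node $1$ and from node $2$, reaching nodes $a^*$ and $b^*$. It answers that $1$ and $2$ are in the same cluster if and only if $\Meet_R(a^*,b^*)$ returns a path, where $R=\ell^6Q^{1/\nu}$. The total number of probes is at most $\ell^AQ$.

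We return to the original units, and put $\xi=\ell^3Q^{1/\nu}/L$. By \eqref{budget}, $\xi/h\to0$. By Proposition~\ref{prp:survey}, \eqref{eta} and Lemma~\ref{lem:density}, each placement and each density value has error $O(\xi)$. By Taylor's theorem, $\hat g$ equals $\nabla f(y_a)$, expressed in the axes of $\Phi_a^K$, up to an error $O(h^m+\xi/h)=O(\xi/h)$. Hence the positions along the climb satisfy
\begin{equation}\label{euler}
y^{j+1}=y^j+hv(y^j)+O(\xi),\qquad v:=\nabla f\big/\sqrt{1+\|\nabla f\|^2},
\end{equation}
as long as they remain in a fixed set $\{f\ge s\}$.

Let $\Omega$ be a compact subset of the basin of a mode $y^*$, and take $s<\min_\Omega f$. The derivative of $v$ at $y^*$ is the Hessian of $f$, which is negative definite. So there are $c>0$ and a ball $\mathcal B\subset\{f>s\}$ around $y^*$ on which, for small $h$,
\[
\|y+hv(y)-y^*\|\le(1-ch)\|y-y^*\|.
\]
The flow of $v$ has the same trajectories as that of $\nabla f$. It carries $\Omega$ into the concentric ball of half the radius within a bounded time, and $f$ increases along it. By Gr\"onwall's inequality, a sequence \eqref{euler} started in $\Omega$ follows this flow within $O(h+\xi/h)=o(1)$. It thus stays in $\{f\ge s\}$ and enters $\mathcal B$ within $O(1/h)=O(\ell^2)$ steps. From then on it stays in $\mathcal B$, and after $\ell^3$ steps in all, its distance to $y^*$ is
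\[
O(e^{-c\ell/2}+\xi/h)=O(\ell^5Q^{1/\nu}/L)=o(R\eps).
\]

Finitely many such sets $\Omega$ carry a mass arbitrarily close to one. Suppose that $y_1$ and $y_2$ lie in their union. If they are in the same basin, then $\|x_{a^*}-x_{b^*}\|\le R$, and $\Meet_R$ returns a path. If not, then $\|x_{a^*}-x_{b^*}\|\gtrsim L\gg R\log n$, and it returns none. This proves Theorem~\ref{thm:main}(i).

Every node probed in a climb is reached from the starting node along edges that were seen. So when $\Meet_R$ succeeds, we have a path from $1$ to $2$. Apply $\Align_K$ to each step of the two climbs, with the argument of $\Go_K$ as the hint. Apply it also to the $O(R^2/r_K+1)=O(\ell^{14})$ pieces of the path from $a^*$ to $b^*$. Compose these isometries, inverting those of the second climb. As in \eqref{reckon}, this gives $\|x_1-x_2\|$ within $O(\ell^{28}\eta_K)=O(\ell^{29}L^{1/2})$, at a cost of at most $\ell^AQ$. Multiplying by $\eps$ proves Theorem~\ref{thm:path}(i).

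For Corollary~\ref{cor:partition}, use Theorem~\ref{thm:main}(i) with $\delta/2$, and label a node $i$ by the smallest $j\le\log n$ for which the test on $(i,j)$ answers yes, or by $0$ if there is none. The smallest index in the cluster of $i$ is bounded in probability. Hence, with probability tending to one, it is the label of $i$. The expected fraction of nodes for which this fails tends to zero, which implies consistency.

\subsubsection{Proof of the lower bounds}

From here on, nodes are all the nodes of the graph. By conditioning on its randomness, we may assume that the algorithm is deterministic. We may also assume that its first two probes are $1$ and $2$. Let $q=o(Q)$ bound its number of probes.

Let $J$ be an isometric involution, possibly the identity, and consider the pseudometric
\[
d_J(y,y')=\min\{\|y-y'\|,\|y-Jy'\|\}.
\]
Two probed nodes are \emph{linked} if they are joined by a sequence of probed nodes whose consecutive positions are within $2\eps$ for $d_J$.

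\begin{proposition}\label{prp:link}
For any regular $f$, the probability that $1$ and $2$ are linked tends to zero.
\end{proposition}

\begin{proof}
If they are linked, then $d_J(y_1,y_2)\le2q\eps$. This settles the case $Q=L$. Assume now that $Q=(L^2/\Delta)^{d/(d+4)}$, and note that $q\eps^d\to0$.

Initially, node $1$ is red and all other nodes are uncolored. An uncolored node that is probed becomes blue. When a node is probed, its uncolored neighbors take its color. A \emph{contact} occurs when a red probed node and a blue probed node are within $2\eps$ for $d_J$. Node $2$ is blue with probability tending to one, and then a link requires a contact.

Write $\theta=y_1$. The \emph{transcript} $\mathsf T$ records the labels and colors of nodes as they are colored, together with $y_i-\theta$ for red nodes and $y_i$ for blue nodes. Before the first contact, a probed node has no neighbor of the other color, so the transcript determines the answers to the probes.

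Let $U$ and $V$ be the unions of the $\eps$-balls around the recorded positions of the red and the blue nodes probed so far, and put
\[
\mu_\theta=\int_{\theta+U}f+\int_Vf=O(q\eps^d).
\]
Before the first contact, $\theta+U$ and $V$ are disjoint. Given $\theta$ and the transcript, the uncolored nodes are then iid, with density $f/(1-\mu_\theta)$ outside these two sets.

We define an auxiliary process that ignores contacts. Draw $\theta$ from $f$, and answer the probes as follows.
\begin{itemize}
\item If the probed node is uncolored, draw its position from $f$ conditioned to lie outside $V$.
\item Let $W$ be the part of the ball around its recorded position that is not covered by earlier balls of its color. Independently, each uncolored node receives that color and a recorded position $x\in W$ with sub-probability density $g_\theta(x)$, and otherwise stays uncolored. Here $g_\theta(x)=f(\theta+x)/(1-\mu_\theta)$ for red, and $g_\theta(x)=f(x)/(1-\mu_\theta)$ for blue, with $\mu_\theta$ computed before this probe.
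\item Return the nodes of the same color whose recorded positions are within $\eps$ of that of the probed node.
\end{itemize}
The true and auxiliary processes can be coupled to agree until the auxiliary one has a contact. Indeed, before that time their transitions differ only when the position drawn in the first item falls in $\theta+U$, and this is itself a contact. It is enough, then, to bound the probability of a contact in the auxiliary process.

Let $p(\theta,\mathsf T)$ be the joint density of $\theta$ and the full auxiliary transcript. The dominating measure for $\mathsf T$ does not depend on $\theta$. Apart from factors free of $\theta$, this density is the product of $f(\theta)$ and at most $qn$ conditional densities, one for each probe and each uncolored node. Each of these equals $g_\theta(x)$ or $1-\int_Wg_\theta$, and is continuously differentiable in $\theta$.

Since $f\ge0$ has bounded second derivatives, $\|\nabla f\|^2\lesssim f$. Also $\|\nabla\mu_\theta\|\lesssim q\eps^d$. It follows that $\|\nabla_\theta g_\theta\|^2\lesssim g_\theta$, and that each conditional density has Fisher information $O(\eps^d)$. The scores are martingale differences, so
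\[
\E\|\nabla_\theta\log p\|^2\lesssim1+qn\eps^d,
\qquad\text{and therefore}\qquad
\int\|\nabla_\theta p\|\lesssim\sqrt{q\Delta}.
\]
In the last step we used the Cauchy--Schwarz inequality, and that $\nabla_\theta p=0$ where $p=0$.

A contact occurs exactly when $\theta$ lies in a set $Z(\mathsf T)$, which is a union of at most $2q^2$ balls of radius $2\eps$. For any shift $z$ with $\|z\|\le\rho$,
\[
\P(\text{contact})\le\int p(\theta+z,\mathsf T)\,\mathbf 1\{\theta\in Z(\mathsf T)\}+O\big(\rho\sqrt{q\Delta}\big).
\]
Averaged over $z$ in the ball of radius $\rho$, the integral is at most $2q^2(2\eps/\rho)^d$. Taking $\rho=\kappa/\sqrt{q\Delta}$ gives
\[
\P(\text{contact})\lesssim\kappa+\kappa^{-d}q^{2+d/2}(\Delta\eps^2)^{d/2}=\kappa+\kappa^{-d}(q/Q)^{(d+4)/2}.
\]
Let $n\to\infty$, and then $\kappa\to0$.
\end{proof}

Every edge seen by the algorithm has a probed endpoint. A path of such edges from $1$ to $2$ therefore links them. Taking $J$ to be the identity proves Theorem~\ref{thm:path}(ii).

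For Theorem~\ref{thm:main}(ii), let $J$ be the given symmetry, which exchanges the two basins. Condition on the orbits $\{y_i,Jy_i\}$. The choices of a point in each orbit are then independent and uniform, and all $d_J$-distances are fixed.

Suppose that $1$ and $2$ are not linked, and let $\mathcal P$ be the set of probed nodes linked to $1$, including $1$ itself. Apply $J$ to the position of every node within $d_J$-distance $\eps$ of $\mathcal P$. A node of $\mathcal P$ is moved together with every node that could be its neighbor. Any other probed node stays in place, as does every node that could be its neighbor. All probes thus receive the same answers, so $\mathcal P$ and the output of the algorithm are unchanged. But $y_1$ has changed basins and $y_2$ has not.

This map is a measure-preserving involution of the event that $1$ and $2$ are not linked, and it exchanges correct and incorrect outputs. On that event, the algorithm is correct with probability exactly $1/2$. Proposition~\ref{prp:link} completes the proof. \qed

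\end{document}
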